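\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{\hat\sigma}
\newcommand{\pto}{\overset{\P}{\to}}

\title{Set-indexed sums in arbitrary normed spaces: a Dvoretzky-type theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study sums $\sum_i f_iX_i$ of i.i.d.\ integrable random vectors in a finite-dimensional normed space, where $f$ ranges over a set of bounded coefficient vectors. Suppose that the squared width of this set, defined through scalar multipliers of unit variance, is small compared with a Dvoretzky dimension of the summands. We prove that the norms of all the sums are then simultaneously close to their expectations, up to a small additive error and a change in a small proportion of the coefficients. Nothing else is assumed about the norm or the distribution. Consequently, a weak law of large numbers for the norm of a single signed sum, with a non-trivial limit continuous at zero, implies Gromov--Hausdorff convergence of multiple sums and of sums indexed by VC classes. For families of unbounded width, the width condition is sharp in the worst case over distributions.
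\end{abstract}

\maketitle

\section{Introduction}

Let $\M$ be a class of measurable subsets of a probability space $(\mathbb X,\mu)$. The \emph{Wiener spiral} on $\M$ is this class with the distance $\mu(A\triangle B)^{1/2}$. Kabluchko and Marynych~\cite{KM} obtained the spiral on intervals as the Gromov--Hausdorff limit of random walks in Euclidean spaces of growing dimension. Heavy-tailed steps are treated in~\cite{KMR} and $\ell_p$-norms in~\cite{Jin}. Jin, Marynych and Molchanov~\cite{JMM} passed from walks to sums indexed by rectangles and by Vapnik--\v{C}hervonenkis (VC) classes. Their proofs expand the square of the Euclidean norm.

Behind these results lies a general question. Given i.i.d.\ vectors in a normed space, how rich can a family of sub-sums be if all its mutual distances are to be nearly deterministic? For centred Gaussian vectors the answer is the Dvoretzky--Milman theorem~\cite{Mil}, in the form due to Gordon~\cite{Gor} and Schechtman~\cite{Sch}: the squared Gaussian width of the family should be small compared with the Dvoretzky dimension. The non-Gaussian results closest to ours restrict the norm or the distribution. Bartl and Mendelson~\cite{BM1} and Plan and Vershynin~\cite{PV} treat independent summands in Euclidean space, assuming tail bounds and almost or exactly constant length. General norms are treated in~\cite{BM2} for specially constructed ensembles. For general vectors and norms, concentration combined with a net goes back to~\cite{Mil,AM}. That method works with the dimension or cardinality of the family in place of its width.

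Here we prove a theorem of this kind for every norm and every integrable distribution, with bounded coefficients. It leads to the following limit spaces.

\begin{definition}
Let $\Phi$ be a continuous function on $\{(s,t):s,t\geq0,\ s+t\leq1\}$ such that
\[
\rho_\Phi(A,B):=\Phi\big(\mu(A\setminus B),\mu(B\setminus A)\big)
\]
is a pseudometric on $\M$. The \emph{$\Phi$-spiral} on $\M$ is the completion of the metric quotient of $(\M,\rho_\Phi)$.
\end{definition}

The Wiener spiral corresponds to $\Phi(s,t)=\sqrt{s+t}$. We show that, if the norm of one signed sum obeys a weak law of large numbers with a non-trivial limit $\Phi$ continuous at zero, then both limit theorems of~\cite{JMM} hold, in any norm, with the $\Phi$-spiral as the limit. The same is true for larger classes up to a threshold for their width, and this threshold is sharp in the worst case over distributions.

The main difficulty is that a sum over a tiny proportion of the indices may be almost as long as the whole sum, as happens for norms close to the maximum norm. The error of approximation by a net then cannot be removed by the triangle inequality. We prove instead that the worst perturbation available in the family enlarges the norm by little more than an \emph{independent} random perturbation does.

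Section~\ref{sec:main} contains the statements. The concentration theorem is proved in Section~\ref{sec:conc}, by combining the theorem of Bednorz and Lata{\l}a on Bernoulli processes~\cite{BL} with the minimal fragment method of Park and Pham~\cite{PP}, in the version of Bednorz, Martynek and Meller~\cite{BMM}. The limit theorems are derived in Section~\ref{sec:lim}.

\section{Setup and main results}\label{sec:main}

Write $[n]=\{1,\dots,n\}$ and let $|\cdot|_p$ be the $\ell_p$-norm on $\R^n$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\eps_1,\eps_2,\dots$ are independent symmetric signs, independent of everything else.

Let $X_1,\dots,X_n$ be i.i.d.\ integrable random vectors in a finite-dimensional normed space $(E,\|\cdot\|)$. For $f\in\R^n$ put
\[
S(f):=\sum_{i=1}^nf_iX_i,\qquad M(f):=\E\|S(f)\|.
\]
Subsets of $[n]$ are identified with their indicators, and $S_k:=S([k])$. For $x=(x_1,\dots,x_n)\in E^n$ let
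\[
\hs(x):=\max_{|a|_2\leq1}\Big\|\sum_ia_ix_i\Big\|=\max_{\|x^*\|\leq1}\Big(\sum_ix^*(x_i)^2\Big)^{1/2}.
\]
Put $b:=\E\|S_n\|$, assumed positive, and $\sigma:=\E\hs(X_1,\dots,X_n)$. We call
\[
D:=(b/\sigma)^2
\]
the \emph{Dvoretzky dimension} of the summands. Always $D\leq n$. For centred Gaussian summands, Chevet's inequality shows that $D$ is comparable to the minimum of $n$ and the classical Dvoretzky dimension $(\E\|X_1\|)^2/\max_{\|x^*\|\leq1}\E x^*(X_1)^2$.

The \emph{width} of a non-empty finite set $F\subset\R^n$ is
\[
w(F):=\sup_\xi\frac1{\sqrt n}\,\E\max_{f\in F}\Big|\sum_{i=1}^n\xi_if_i\Big|,
\]
where the supremum is over i.i.d.\ real random variables with $\E\xi_1=0$ and $\E\xi_1^2\leq1$.

Fix $-1\leq\alpha<\beta\leq1$. For $f\in[\alpha,\beta]^n$, let $M^-_\eta(f)$ and $M^+_\eta(f)$ be the minimum and maximum of $M(f')$ over those $f'\in[\alpha,\beta]^n$ that differ from $f$ in at most $\eta n$ coordinates.

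\begin{theorem}\label{th:main}
Let $X_1,\dots,X_n$ be as above, let $F\subset[\alpha,\beta]^n$ be finite and non-empty, and let $\eta\in(0,1)$. If $(1+w(F))^2\leq c\,\eta^{82}D$, then
\[
\E\max_{f\in F}\operatorname{dist}\Big(\|S(f)\|,\big[M^-_\eta(f),M^+_\eta(f)\big]\Big)\leq\eta b.
\]
\end{theorem}

\begin{corollary}\label{cor:sym}
Let the $X_i$ be symmetric, let $\A$ be a non-empty family of subsets of $[n]$, and let $\eta\in(0,1)$. If $(1+w(\A))^2\leq c\,\eta^{164}D$, then
\[
\E\max_{A,B\in\A:\ |A\triangle B|\geq\eta n}\Big|\,\|S(A)-S(B)\|-\E\|S_{|A\triangle B|}\|\,\Big|\leq\eta b,
\]
where an empty maximum is zero.
\end{corollary}

We have not optimised the exponents. For Gaussian summands the classical theorem is stronger, since it allows unbounded coefficients and has the exponent $2$.

\begin{remark}
The restriction on $|A\triangle B|$, and hence the interval in Theorem~\ref{th:main}, cannot be omitted. Let the norm on $\R^{n^4}$ be the sum of the $k$ largest absolute values of the coordinates. Let $X_1$ be zero with probability $1/2$, and a uniformly chosen signed basis vector otherwise. Let $\A$ consist of $\emptyset$ and $\lfloor n/k\rfloor$ disjoint sets of size $k$, so that $w(\A)\leq1$. If $k\to\infty$ and $n\geq4^k$, then $b\sim k$ and $D\sim k$. For non-empty $A\in\A$ we have $M(A)\sim k/2$, yet with high probability both $0$ and $k$ occur among the values $\|S(A)\|$.
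\end{remark}

We turn to limit theorems. For each $d\in\mathbb N$, let $X_1,\dots,X_n$ be i.i.d.\ vectors in a finite-dimensional normed space $E_d$, where $n=n(d)\to\infty$. Their law depends on $d$ and absorbs all normalising factors. Integrability is no longer required. With $S'$ an independent copy of $S$, our only assumption on the summands is the following.

\begin{itemize}
\item[(L)] There is a function $\Phi$ with $\Phi(1,0)>0$ and $\lim_{t\downarrow0}\Phi(t,0)=0$ such that, for all $s,t\geq0$ with $s+t\leq1$,
\[
\|S_{\lfloor ns\rfloor}-S'_{\lfloor nt\rfloor}\|\pto\Phi(s,t)\quad\text{as }d\to\infty.
\]
\end{itemize}
Let $D_d$ be the Dvoretzky dimension of the truncated summands $X_i\1_{\{\|X_i\|\leq1\}}$.

As in~\cite{JMM}, the summands may carry marks $U_1,\dots,U_n\in\mathbb X$, which are deterministic or independent of the $X_i$. Let $\mu_n$ be their empirical measure. Let $\M$ be non-empty and pointwise separable, meaning that its indicators are pointwise limits of sequences from one countable subclass. The \emph{trace} of $\M$ is the family of sets $\{i:U_i\in A\}$, $A\in\M$. The \emph{range} is the finite metric space
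\[
\mathbb M_d(\M):=\Big\{\sum_{i:\,U_i\in A}X_i:\ A\in\M\Big\}\subset E_d.
\]

\begin{theorem}\label{th:lim}
Assume \textup{(L)}. Then $\Phi$ is continuous, $D_d\to\infty$, and the following hold.
\begin{enumerate}
\item If $\A_d$ are non-empty families of subsets of $[n]$ with $w(\A_d)^2=o(D_d)$, then
\begin{equation}\label{eq:unif}
\max_{A,B\in\A_d}\Big|\,\|S(A)-S(B)\|-\Phi\Big(\frac{|A\setminus B|}n,\frac{|B\setminus A|}n\Big)\Big|\pto0.
\end{equation}
\item Suppose that $\M$ is totally bounded in $L_1(\mu)$, that $\sup_{A,B\in\M}|(\mu_n-\mu)(A\setminus B)|\pto0$, and that the trace $\A_d$ of $\M$ satisfies $w(\A_d)^2/D_d\pto0$. Then the $\Phi$-spiral on $\M$ is compact, and $\mathbb M_d(\M)$ converges to it in probability in the Gromov--Hausdorff metric.
\item The hypotheses of \textup{(2)} hold, whatever the growth of $n(d)$, for a VC class with i.i.d.\ marks of law $\mu$. They also hold for the rectangles $\prod_{j=1}^m[0,t_j]\subset[0,1]^m$, with $m$ fixed and $\mu$ the Lebesgue measure, when $n=k^m$ and the marks form the grid $\{1/k,\dots,1\}^m$.
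\end{enumerate}
\end{theorem}

For families of unbounded width, $o(D_d)$ can never be replaced by $O(D_d)$.

\begin{theorem}\label{th:sharp}
Let $\A_d$ be any families of subsets of $[n]$ with $w(\A_d)\to\infty$. There are symmetric summands in Euclidean spaces that satisfy \textup{(L)} with $\Phi(s,t)=\sqrt{s+t}$ and have $\liminf D_d/w(\A_d)^2\geq1/64$, but for which the diameter of $\{S(A):A\in\A_d\}$ exceeds $2$ with probability tending to one. In particular, \eqref{eq:unif} fails and these sets converge to no Wiener spiral.
\end{theorem}

A subset of $[k]^m$ is a \emph{lower set} if it is a union of rectangles $[k_1]\times\dots\times[k_m]$.

\begin{proposition}\label{pr:width}
A family of VC dimension $V$ has width at most $C\sqrt{V+1}$. For fixed $m\geq3$, the squared width of the family of all lower sets in $[k]^m$ is of order $k^{m-2}$.
\end{proposition}

Thus, under (L), multiple sums satisfy~\eqref{eq:unif} over all lower sets once $D_d/k^{m-2}\to\infty$, although this family has VC dimension of order $k^{m-1}$.

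\begin{remark}
Condition (L) involves one sum at a time. Here are three cases in which it holds.

(i) Under conditions (a)--(d) of~\cite{JMM}, the second moment computation given there yields (L) for the steps divided by $\sqrt n$, with $\Phi(s,t)=\sqrt{s+t}$. Hence Theorem~\ref{th:lim} contains the main theorem of~\cite{JMM}.

(ii) Let $E_d=\ell_\infty^d$, let $nX_1$ be uniform on $\{-1,1\}^d$, and let $n^{-1}\log d\to\gamma\in(0,\infty)$. Cram\'er's theorem gives (L) with $\Phi(s,t)=\varphi(s+t)$, where $\varphi(t)=t\max\{x\in[0,1]:tI(x)\leq\gamma\}$ and $I$ is the rate function of a symmetric sign.

(iii) Let $\varphi$ be nondecreasing, with $\varphi(t)/t$ nonincreasing and $\varphi(0)=\varphi(0+)=0<\varphi(1)$. Equip $\R^{n^3}$ with the norm $\max_{1\leq|J|\leq n}|J|^{-1}\varphi(|J|/n)\sum_{j\in J}|x_j|$. A signed sum of $k\leq n$ distinct basis vectors has norm $\varphi(k/n)$. Therefore the simple random walk satisfies (L) with $\Phi(s,t)=\varphi(s+t)$.
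\end{remark}

\section{Proof: Uniform concentration}\label{sec:conc}

Fix $0<\theta\leq1/600$ and put $\delta:=\theta^{10}$ and $W:=1+w(F)$. Let $u_0=2^{k_0}$ be the least power of two with $u_0\geq W^2\delta^{-8}$. We assume that $W^2\leq\theta^{82}D$, so that
\begin{equation}\label{eq:ass}
\sqrt{u_0}\,\sigma\leq2\theta b\qquad\text{and}\qquad n\geq\theta^{-82}.
\end{equation}
We shall prove that
\begin{equation}\label{eq:goal}
\E\max_{f\in F}\operatorname{dist}\Big(\|S(f)\|,\big[M^-_{2\theta}(f),M^+_{2\theta}(f)\big]\Big)\leq C\theta b.
\end{equation}
Theorem~\ref{th:main} follows by taking for $\theta$ a small absolute multiple of $\eta$.

First observe that
\begin{equation}\label{eq:5b}
M(f)\leq5b|f|_\infty,\qquad f\in\R^n.
\end{equation}
Indeed, $\|n\E X_1\|\leq b$. By Jensen's inequality, every sub-sum of the vectors $X_i-\E X_i$ has expected norm at most $2b$. This gives~\eqref{eq:5b} for $f\in\{-1,1\}^n$, and convexity gives the rest.

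We use Talagrand's inequality in the following form, see \cite[Proposition~3.1]{GLZ}. Let $\xi_i$ be independent and centred, let $H\subset\R^n$ be finite, and put $Z=\max_{h\in H}|\sum_i\xi_ih_i|$. If $|\xi_ih_i|\leq K$ and $\sum_ih_i^2\E\xi_i^2\leq v^2$ for all $h\in H$, then
\begin{equation}\label{eq:tal}
\|Z\|_{L_u}\leq C(\E Z+v\sqrt u+Ku),\qquad u\geq1.
\end{equation}

The first lemma compares the best member of a random family of sets with one independent random set. The threshold $\tau$ and the counting argument in its proof come from~\cite{BMM}, which builds on~\cite{PP}. Pham~\cite{Pham} proved a sharp selector theorem that also captures almost all of the weight. We need signed weights, additive constants and a hypothesis on large sets only, so we give the whole argument. A function on a finite set $\Gamma$ is extended additively to subsets of $\Gamma$, and $\lambda^\pm$ denote the pointwise positive and negative parts of $\lambda$.

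\begin{lemma}\label{le:frag}
Let $\Gamma,T$ be finite sets. For $t\in T$, let $c_t\in\R$ and let $\lambda_t:\Gamma\to\R$ satisfy $\sum_\Gamma|\lambda_t|\leq B$ and $\lambda_t^+(J)\leq\Delta$ whenever $|J|\leq u_0$. Put
\[
\Psi(I):=\max_t\big(c_t+\lambda_t(I)\big),\qquad\Psi^+(I):=\max_t\big(c_t+\lambda^+_t(I)\big).
\]
Let $R$ contain each point of $\Gamma$ independently with probability $p\in(0,1)$. Let $\mathcal I$ be a random non-empty family of subsets of $\Gamma$ such that
\[
\P\{J\subset I\text{ for some }I\in\mathcal I\}\leq(p^2/6)^{|J|}\quad\text{whenever }|J|>u_0.
\]
Then $\E\max_{I\in\mathcal I}\Psi^+(I)\leq\E\Psi(R)+\Delta+(2p+2^{-u_0})B$.
\end{lemma}

\begin{proof}
Fix $y\in\R$ and let $\mathcal F=\{I\subset\Gamma:\Psi^+(I)\geq y\}$. For $I\in\mathcal F$ choose $t$ attaining $\Psi^+(I)$ and put $\nu_I=\lambda_t^+\1_I$. For $V\subset\Gamma$, let $\tau(I,V)$ be the largest $\tau\in[0,B]$ such that
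\begin{equation}\label{eq:tau}
p\sum_\Gamma\min(\nu_I,\tau)-\sum_{\Gamma\setminus V}\min(\nu_I,\tau)\geq0,
\end{equation}
and let $K(I,V)=\{\nu_I>\tau(I,V)\}\subset I$. If this set is non-empty, then $\tau(I,V)<B$ and the piecewise linear function in~\eqref{eq:tau} has negative right derivative at $\tau(I,V)$. Thus in all cases
\begin{equation}\label{eq:K}
p|K(I,V)|\leq|K(I,V)\setminus V|.
\end{equation}
Let $\mathcal G(V)$ consist of the inclusion-minimal sets among $K(I,V)\setminus V$, $I\in\mathcal F$. Every member of $\mathcal F$ contains a member of $\mathcal G(V)$. By~\eqref{eq:tau},
\[
\nu_I(\Gamma\setminus V)\leq pB+\nu_I(K(I,V)\setminus V).
\]
Hence, if $\Psi^+(V)<y-pB-\Delta$, then all members of $\mathcal G(V)$ have more than $u_0$ elements.

Fix $Z\subset\Gamma$ and $j\geq1$, and consider the sets $J\subset Z$ with $|J|=j$ and $J\in\mathcal G(Z\setminus J)$. Suppose that $J_0$ is one of them. Write $V_0=Z\setminus J_0$ and $J_0=K_0\setminus V_0$, where $K_0=K(I,V_0)$ for some $I\in\mathcal F$, and put $\tau_0=\tau(I,V_0)$. Note that $K_0\subset Z$. For any such set $J$ and $V=Z\setminus J$,
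\[
\sum_{\Gamma\setminus V}\min(\nu_I,\tau_0)\leq\sum_{\Gamma\setminus Z}\min(\nu_I,\tau_0)+j\tau_0=\sum_{\Gamma\setminus V_0}\min(\nu_I,\tau_0).
\]
Therefore $\tau(I,V)\geq\tau_0$, whence $K(I,V)\subset K_0$ and $K(I,V)\setminus V\subset J$. Minimality of $J$ turns the last inclusion into an equality, so $J\subset K_0$. By~\eqref{eq:K} there are at most $\binom{|K_0|}j\leq(e/p)^j$ such sets. Since $\P\{R=Z\setminus J\}\leq p^{-j}\P\{R=Z\}$, summation over $Z$ gives
\[
\E\,|\{J\in\mathcal G(R):|J|=j\}|\leq(e/p^2)^j.
\]
Take $R$ independent of $\mathcal I$ and put $Y=\max_{I\in\mathcal I}\Psi^+(I)$. A union bound yields
\[
\P\{Y\geq y,\ \Psi^+(R)+pB+\Delta<y\}\leq\sum_{j>u_0}(e/6)^j\leq2^{-u_0}.
\]
The values of $\Psi^+$ lie in $[\max_tc_t,\max_tc_t+B]$. Integrating over $y$ in this interval, we obtain
\[
\E Y\leq\E\Psi^+(R)+pB+\Delta+2^{-u_0}B.
\]

Finally, order $T$ and let $\hat t$ be the first index attaining $\Psi^+(R)$. If $\hat t=t$ and $\lambda_t(\gamma)<0$, then $\hat t$ remains equal to $t$ after $\gamma$ is deleted from $R$. For such $\gamma$, therefore, $\P\{\hat t=t,\gamma\in R\}\leq p\,\P\{\hat t=t\}$. It follows that $\E\Psi^+(R)-\E\Psi(R)\leq\E\lambda^-_{\hat t}(R)\leq pB$.
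\end{proof}

The next lemma splits linear functionals into a part suited to Lemma~\ref{le:frag} and a part suited to chaining. Starting the chain at a level determined by the width is a device used by Maurer~\cite{Mau}.

\begin{lemma}\label{le:dec}
Let $T\subset\R^n$ be finite, with $\E\max_{t\in T}\sum_i\eps_it_i\leq L$ and $\sqrt{u_0}\max_{t\in T}|t|_2\leq L$. Every $t\in T$ can be written as $r(t)+s(t)$ so that
\[
|s(t)|_1\leq CL/\theta,\qquad|r(t)|_\infty\leq C\theta L/u_0,
\]
and $\E\max_tN(r(t))\leq CC_0\theta L$ for every random seminorm $N$ on $\R^n$ satisfying
\begin{equation}\label{eq:N}
\|N(a)\|_{L_u}\leq C_0\big(\theta\sqrt u\,|a|_2+u|a|_\infty\big),\qquad a\in\R^n,\ u\geq u_0.
\end{equation}
\end{lemma}

\begin{proof}
By \cite[Theorem~1.1]{BL} and the majorising measure theorem \cite[Theorem~2.10.1]{Tal}, one can write $t=t'+t''$ with the following properties. The vectors $t''$ lie in $K=\{a:|a|_1\leq CL\}$. The set $T'=\{t':t\in T\}$ has subsets $T_k$ with $|T_k|\leq2^{2^k}$ and
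\[
\sum_{k\geq0}2^{k/2}\operatorname{dist}(t',T_k)\leq CL,\qquad t\in T,
\]
for the Euclidean distance. We may take $T_k=T'$ for large $k$.

Let $\Pi$ be the Euclidean projection onto $K$. The map $\mathrm{id}-\Pi$ is $1$-Lipschitz. Since $-t''\in K$, we also have $|t'-\Pi t'|_2\leq|t|_2$. Replacing $t'$ by $t'-\Pi t'$ and $t''$ by $t''+\Pi t'\in2K$, we may thus assume that $|t'|_2\leq L/\sqrt{u_0}$.

Let $z_k(t)$ be a point of $T_k$ nearest to $t'$. Put $a_{k_0}(t)=z_{k_0}(t)$ and $a_k(t)=z_k(t)-z_{k-1}(t)$ for $k>k_0$. Then $a_k(\cdot)$ takes at most $4^{2^k}$ values, and
\[
t'=\sum_{k\geq k_0}a_k(t),\qquad\sum_{k\geq k_0}2^{k/2}|a_k(t)|_2\leq CL.
\]
Obtain $a_k^\flat$ from $a_k$ by setting to zero all coordinates of absolute value greater than $\theta2^{-k/2}|a_k|_2$. Then $|a_k-a_k^\flat|_1\leq2^{k/2}|a_k|_2/\theta$. The vectors $r(t)=\sum_{k\geq k_0}a_k^\flat(t)$ and $s(t)=t-r(t)$ therefore satisfy the two deterministic bounds.

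By~\eqref{eq:N}, $\|N(a_k^\flat)\|_{L_{2^k}}\leq2C_0\theta2^{k/2}|a_k|_2$. Let $\zeta$ be the maximum of the ratios $N(a_k^\flat(t))/(2C_0\theta2^{k/2}|a_k(t)|_2)$ over all $k,t$ with $a_k(t)\neq0$. Markov's inequality gives $\P\{\zeta>y\}\leq\sum_{k\geq1}(4/y)^{2^k}\leq32/y^2$ for $y\geq8$. Thus $\E\zeta\leq C$, while $N(r(t))\leq CC_0\theta L\zeta$ for all $t$.
\end{proof}

\begin{lemma}\label{le:conc}
Let $F_1,\dots,F_l\subset[-2,2]^n$ be finite and $Z_j=\max_{f\in F_j}\|S(f)\|$. Then
\[
\E\max_{j\leq l}|Z_j-\E Z_j|\leq C\sigma\sqrt{\log(2l)}.
\]
\end{lemma}

\begin{proof}
Regard $Z_j$ as a function of $X=(X_i)_{i\leq n}$. Let $X'$ be an independent copy of $X$, and put $X_i^\eps=\frac12(X_i+X_i')+\frac12\eps_i(X_i-X_i')$. The pair $(X^\eps,X^{-\eps})$ has the law of $(X,X')$. By Jensen's inequality it suffices to bound $\E\max_j|Z_j(X^\eps)-Z_j(X^{-\eps})|$. Given $X$ and $X'$, the function $\eps\mapsto Z_j(X^\eps)$ is convex and Lipschitz with constant $\ell=\hs(X)+\hs(X')$. By Talagrand's convex concentration inequality \cite[Theorem~7.12]{BLM}, it deviates from its median by more than $\ell y$ with probability at most $4e^{-cy^2}$. The same holds for $Z_j(X^{-\eps})$, with the same median. Take a union bound and integrate.
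\end{proof}

We now discretise $F$. Sudakov's inequality \cite[Theorem~3.18]{LT} bounds the logarithm of the covering number of $F$ at Euclidean radius $\epsilon\sqrt n$ by $Cw(F)^2/\epsilon^2$. Hence $F$ splits into at most $e^{Cu_0}$ \emph{cells}, each within distance $\delta^4\sqrt n$ of some point of $F$. Fix a cell $F_0$, with centre $f^0$.

Cut $[-1,1]$ into at most $3/\delta$ intervals of length at most $\delta$, and group the indices $i$ according to the interval containing $f_i^0$. A largest group has at least $\delta n/3$ elements. Merge into it all groups with fewer than $\delta^4n$ elements, which together contain at most $3\delta^3n$ indices. We obtain at most $3/\delta$ \emph{blocks} $G$, each of size $|G|\geq\delta^4n\geq2$. On every block, the variance of the coordinates of $f^0$ is at most $\delta^2+4\cdot9\delta^2=37\delta^2$. For $f\in F_0$, the mean square of $f-f^0$ on every block is at most $\delta^4$.

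Let $P:\R^n\to\R^n$ replace each coordinate by its block average, and put
\[
g:=Pf^0\in[\alpha,\beta]^n,\qquad H:=\{f-Pf:f\in F_0\}.
\]
Each $f\in F_0$ equals $g+h+(Pf-g)$ with $h=f-Pf$, and for all blocks $G$,
\begin{equation}\label{eq:h}
|Pf-g|_\infty\leq\delta^2,\qquad Ph=0,\qquad|h|_\infty\leq2,\qquad\sum_{i\in G}h_i^2\leq(7\delta)^2|G|.
\end{equation}
If $\xi_i$, $i\in G$, are i.i.d.\ and centred with variance at most $v^2$, then
\begin{equation}\label{eq:block}
\E\max_{h\in H}\Big|\sum_{i\in G}\xi_ih_i\Big|\leq\E\max_{f\in F}\Big|\sum_{i\in G}\xi_if_i\Big|+\E\Big|\sum_{i\in G}\xi_i\Big|\leq v\sqrt n\,W.
\end{equation}
Here Jensen's inequality was used to extend the sum of $\xi_if_i$ from $G$ to $[n]$.

We shall permute the summands within blocks. The following coupling, which underlies D\"umbgen's decoupling inequality~\cite{Dum}, reduces permutations to independent sampling.

\begin{lemma}\label{le:coup}
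Let $G$ be a set with $l\geq2$ elements. A uniform permutation $\pi$ of $G$ can be coupled with i.i.d.\ uniform elements $(J_i)_{i\in G}$ of $G$ so that $\E(a_{J_i}\mid\pi)=\kappa_la_{\pi(i)}$ whenever $\sum_Ga_i=0$. Here $\kappa_l=1-(1-1/l)^{l-1}\geq1/2$.
\end{lemma}

\begin{proof}
Sample $(J_i)$. For each value $j$ that occurs, choose uniformly an index $i$ with $J_i=j$ and set $\pi(i)=j$. Extend $\pi$ uniformly to a bijection. The joint law is invariant under separate relabellings of indices and values. Hence $\pi$ is uniform and, given $\pi$, the variable $J_i$ equals $\pi(i)$ with a constant probability $q$ and is otherwise uniform on the remaining values. The number of indices with $J_i=\pi(i)$ is the number of distinct values of $(J_i)$, so $q=1-(1-1/l)^l$. Finally, $q-(1-q)/(l-1)=\kappa_l$.
\end{proof}

From now on $\pi$ is uniform among the permutations of $[n]$ that preserve every block, and is independent of the summands. Put
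\[
N(a):=\max_{h\in H}\Big|\sum_ia_{\pi(i)}h_i\Big|,\qquad A_h:=\{i:|h_i|>\sqrt\delta\}.
\]

\begin{lemma}\label{le:perm}
The seminorm $N$ satisfies~\eqref{eq:N} with an absolute constant $C_0$, and
\begin{equation}\label{eq:N2}
\|N(a)\|_{L_{u_0}}\leq C\sqrt{u_0}\,|a|_2,\qquad a\in\R^n.
\end{equation}
Moreover, for every $J\subset[n]$ with $|J|\geq u_0$,
\begin{equation}\label{eq:spread}
\P\{J\subset\pi(A_h)\text{ for some }h\in H\}\leq(100\sqrt\delta)^{|J|}.
\end{equation}
\end{lemma}

\begin{proof}
Since $Ph=0$, we have $N(a)=N(a-Pa)$. Apply Lemma~\ref{le:coup} independently in each block, and put $\xi_i=\kappa_{|G|}^{-1}(a-Pa)_{J_i}$ for $i\in G$. Then $N(a)\leq\E(Z\mid\pi)$, where $Z=\max_h|\sum_i\xi_ih_i|$. The $\xi_i$ are independent and centred, with $|\xi_i|\leq4|a|_\infty$ and $\E\xi_i^2\leq4|a\1_G|_2^2/|G|$. By~\eqref{eq:h}, $\sum_ih_i^2\E\xi_i^2\leq(14\delta|a|_2)^2$. By~\eqref{eq:block} and the Cauchy--Schwarz inequality,
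\[
\E Z\leq2\delta^{-2}W\sum_G|a\1_G|_2\leq4\delta^{-3}W|a|_2\leq4\delta\sqrt{u_0}\,|a|_2.
\]
Now~\eqref{eq:tal} gives~\eqref{eq:N}, because $\delta\leq\theta$. To get~\eqref{eq:N2}, note that the coordinates of $a$ exceeding $|a|_2/\sqrt{u_0}$ in absolute value form a vector of $\ell_1$-norm at most $\sqrt{u_0}|a|_2$. Use $N(\cdot)\leq2|\cdot|_1$ for this vector and~\eqref{eq:N} for the remainder.

For~\eqref{eq:spread}, put $j=|J|$ and $j_G=|J\cap G|$. Let $V$ contain each $i\in G$ independently with probability $p_G=j_G/|G|$. Since $\binom lk\geq(l/k)^k$ and $(1-k/l)^{l-k}\geq e^{-k}$, the event that $|V\cap G|=j_G$ for all $G$ has probability at least $e^{-j}$. Given this event, $V$ has the law of $\pi^{-1}(J)$. The probability in~\eqref{eq:spread} is therefore at most $e^j\P\{Q\geq j\}$, where $Q=\max_h|V\cap A_h|$.

We have $\1_{A_h}(i)\leq\delta^{-1/2}|h_i|$. Symmetrisation, the contraction principle \cite[Theorem~11.6]{BLM}, \eqref{eq:h} and~\eqref{eq:block} give
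\begin{align*}
\sqrt\delta\,\E Q&\leq\sum_G\Big(p_G\max_h\sum_{i\in G}|h_i|+2\,\E\max_h\sum_{i\in G}\eps_i\1_V(i)h_i\Big)\\
&\leq\sum_G\big(7\delta j_G+2\delta^{-2}W\sqrt{j_G}\big)\leq7\delta j+4\delta^{-3}W\sqrt j\leq11\delta j.
\end{align*}
The variable $Q$ is the size of a largest subset of $V$ in a hereditary family, so it is self-bounding. By \cite[Theorem~6.12]{BLM}, $\log\E e^{yQ}\leq(e^y-1)\E Q$ for $y\geq0$. Hence $\P\{Q\geq j\}\leq(e\,\E Q/j)^j$, and~\eqref{eq:spread} follows from $11e^2<100$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{le:upper}
For every $f\in F_0$,
\[
\E\max_{h\in H}\|S(g+h)\|\leq M^+_{2\theta}(f)+C\theta b\qquad\text{and}\qquad M(g)\geq M^-_{2\theta}(f)-5\theta b.
\]
\end{lemma}

\begin{proof}
Let $R$ contain each point of $\Gamma=[n]\times\{-,+\}$ independently with probability $p=\theta^2$. Define a random perturbation of $g$ by
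\[
\omega_i:=g_i+\1_R(i,-)(\alpha-g_i)+\1_R(i,+)(\beta-g_i).
\]
The four possible values $g_i$, $\alpha$, $\beta$ and $\alpha+\beta-g_i$ all lie in $[\alpha,\beta]$. The vector $z=\E\omega-g$ satisfies $|z|_\infty\leq2\theta^2$. The variance of $\omega_i$ is at most $4\theta^2$, so by~\eqref{eq:tal} the seminorm $N'(a)=|\langle a,\omega-\E\omega\rangle|$ satisfies~\eqref{eq:N} with an absolute constant.

Fix $x=(x_1,\dots,x_n)\in E^n$. Choose a norming functional $x^*$ for each of the finitely many vectors $\sum_i(g_i+h_i)x_{\pi(i)}$, and let $T$ be the set of the corresponding vectors $(x^*(x_i))_{i\leq n}$. Apply Lemma~\ref{le:dec} with
\[
L=\E\Big\|\sum_i\eps_ix_i\Big\|+\sqrt{u_0}\,\hs(x).
\]
Writing $t=r+s$ for the resulting decomposition, put
\[
c_t=\langle t,g\rangle,\qquad\lambda_t(i,-)=s_i(\alpha-g_i),\qquad\lambda_t(i,+)=s_i(\beta-g_i).
\]
A sum of at most $u_0$ of the numbers $|s_i|$ is bounded by $\sqrt{u_0}|t|_2+u_0|r|_\infty$. Thus the weights satisfy the hypotheses of Lemma~\ref{le:frag} with $B=CL/\theta$ and $\Delta=2\sqrt{u_0}\,\hs(x)+C\theta L$. Let $\mathcal I$ consist of all sets $\{(j,v_j):j\in\pi(A_h)\}$ with $h\in H$ and arbitrary signs $v_j$. Each of them has at most one point above any index. So $\mathcal I$ satisfies the remaining hypothesis of that lemma, by~\eqref{eq:spread} and $100\sqrt\delta=100\theta^5\leq p^2/6$.

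Let $h=f'-Pf'$ with $f'\in F_0$. If $i\notin A_h$, then $s_{\pi(i)}h_i\leq\sqrt\delta|s_{\pi(i)}|$. If $i\in A_h$, then, since $g_{\pi(i)}=g_i$ and $f_i'\in[\alpha,\beta]$,
\[
s_{\pi(i)}h_i\leq s_{\pi(i)}(f'_i-g_{\pi(i)})+\delta^2|s_{\pi(i)}|\leq\max_{v\in\{-,+\}}\lambda_t(\pi(i),v)+\delta^2|s_{\pi(i)}|.
\]
Consequently,
\[
\max_{h\in H}\Big\|\sum_i(g_i+h_i)x_{\pi(i)}\Big\|\leq\max_{I\in\mathcal I}\Psi^+(I)+\max_tN(r(t))+\sqrt\delta\max_t|s(t)|_1.
\]
On the other hand,
\[
c_t+\lambda_t(R)=\langle t,g\rangle+\langle s,\omega-g\rangle=\langle t,\omega\rangle-\langle r,\omega-\E\omega\rangle-\langle t,z\rangle+\langle s,z\rangle,
\]
so that
\[
\Psi(R)\leq\Big\|\sum_i\omega_ix_i\Big\|+\max_tN'(r(t))+\Big\|\sum_iz_ix_i\Big\|+2\theta^2\max_t|s(t)|_1.
\]
Since $2^{-u_0}\leq\theta^2$, Lemmas~\ref{le:frag}, \ref{le:dec} and~\ref{le:perm} yield
\[
\E\max_{h\in H}\Big\|\sum_i(g_i+h_i)x_{\pi(i)}\Big\|\leq\E\Big\|\sum_i\omega_ix_i\Big\|+\Big\|\sum_iz_ix_i\Big\|+C\theta\,\E\Big\|\sum_i\eps_ix_i\Big\|+C\sqrt{u_0}\,\hs(x).
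\]
Integrate this inequality with respect to the law of $(X_i)$, which is invariant under permutations. By~\eqref{eq:ass} and~\eqref{eq:5b},
\begin{equation}\label{eq:comp}
\E\max_{h\in H}\|S(g+h)\|\leq\E M(\omega)+C\theta b.
\end{equation}

Let $f\in F_0$. By~\eqref{eq:h}, $|f-g|_2\leq8\delta\sqrt n$, so $|f_i-g_i|>\theta$ for at most $\theta n$ indices. Replacing $f_i$ by $g_i$ at these indices and using~\eqref{eq:5b}, we obtain the second claim. By Markov's inequality, $\omega$ differs from $g$ in at most $\theta n$ coordinates with probability at least $1-2\theta$. On this event the same argument gives $M(\omega)\leq M^+_{2\theta}(f)+5\theta b$, and off it $M(\omega)\leq5b$. Hence $\E M(\omega)\leq M^+_{2\theta}(f)+15\theta b$, and~\eqref{eq:comp} proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
To each cell attach the variables
\[
Z_1=\max_{h\in H}\|S(g+h)\|,\qquad Z_2=\|S(g)\|,\qquad Z_3=\max_{f\in F_0}\|S(Pf-g)\|.
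\]
Since $Z_3\leq\delta^2\sum_G\|S(G)\|$, we have $\E Z_3\leq15\delta b$. Let $\Xi$ be the maximum of $|Z_j-\E Z_j|$ over $j\leq3$ and all cells. By Lemma~\ref{le:conc} and~\eqref{eq:ass}, $\E\Xi\leq C\sqrt{u_0}\,\sigma\leq C\theta b$.

For each cell choose a norming functional $x^*$ of $S(g)$, as a Borel function of $S(g)$, and put $Y=\max_{h\in H}|x^*(S(h))|$. Write $\hs=\hs(X_1,\dots,X_n)$. Permuting the summands within blocks changes neither $S(g)$ nor $\hs$. Hence $(Y,\hs)$ has the law of $(N(t),\hs)$, where $t=(x^*(X_i))_{i\leq n}$ and $|t|_2\leq\hs$. By~\eqref{eq:N2},
\[
\E(Y^{u_0}\mid\hs)\leq(C\sqrt{u_0}\,\hs)^{u_0}.
\]
There are at most $e^{Cu_0}$ cells, so the maximum $Y^*$ of $Y$ over all cells satisfies $\E(Y^*\mid\hs)\leq C\sqrt{u_0}\,\hs$. Thus $\E Y^*\leq C\theta b$.

If $f\in F_0$, then $Z_2-Y-Z_3\leq\|S(f)\|\leq Z_1+Z_3$. By Lemma~\ref{le:upper}, simultaneously for all $f\in F$,
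\[
M^-_{2\theta}(f)-C\theta b-2\Xi-Y^*\leq\|S(f)\|\leq M^+_{2\theta}(f)+C\theta b+2\Xi.
\]
This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Put $b_k=\E\|S_k\|$. By Jensen's inequality, $b_k$ is nondecreasing and $b_k/k$ is nonincreasing. Apply Theorem~\ref{th:main} with $[\alpha,\beta]=[-1,1]$ and $\eta'=\eta^2/2$ to $F=\{\1_A-\1_B:A,B\in\A\}$, whose width is at most $2w(\A)$. Let $f=\1_A-\1_B$, $k=|A\triangle B|\geq\eta n$ and $l=\lfloor\eta'n\rfloor$. By symmetry, $M$ is a nondecreasing function of the absolute values of the coefficients. Hence
\[
(1-\eta/2)b_k\leq b_{k-l}\leq M^-_{\eta'}(f)\leq M^+_{\eta'}(f)\leq b_{\min(k+l,n)}\leq(1+\eta/2)b_k,
\]
and the claim follows.
\end{proof}

\section{Proof: Limit theorems}\label{sec:lim}

\begin{lemma}\label{le:reg}
Under \textup{(L)}, $\max_i\|X_i\|\pto0$. For the truncated summands, $\sigma\to0$ and
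\begin{equation}\label{eq:HJ}
\limsup_{d\to\infty}\E\max_{k\leq nt}\|S_k\|^2\leq C\Phi(t,0)^2,\qquad0<t\leq1.
\end{equation}
For these summands, $\Phi_d(s,t):=\E\|S_{\lfloor ns\rfloor}-S'_{\lfloor nt\rfloor}\|$ converges uniformly to $\Phi(s,t)$, and $\Phi$ is continuous.
\end{lemma}

\begin{proof}
Montgomery-Smith's maximal inequality for i.i.d.\ vectors \cite[Corollary~4]{MS} gives, for $y>\Phi(t,0)$,
\[
\P\Big\{\max_{k\leq nt}\|S_k\|>30y\Big\}\leq9\,\P\{\|S_{\lfloor nt\rfloor}\|>y\}\to0.
\]
Thus $\P\{\max_{i\leq nt}\|X_i\|>60y\}\to0$. Cover $[n]$ by a bounded number of intervals of length $\lfloor nt\rfloor$, and then let $t\downarrow0$. This shows that $\max_i\|X_i\|\pto0$. Truncation therefore changes nothing with probability tending to one. From now on we assume that $\|X_i\|\leq1$, so that $\E\max_i\|X_i\|^2\to0$.

The Hoffmann-J{\o}rgensen inequality \cite[Proposition~6.8]{LT} states that
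\[
\E\max_k\|S_k\|^2\leq C\big(\E\max_i\|X_i\|^2+y^2\big)\quad\text{if}\quad\P\{\max_k\|S_k\|>y\}\leq1/32.
\]
This proves~\eqref{eq:HJ}. By uniform integrability, $\Phi_d\to\Phi$ pointwise. For large $d$, changing each argument of $\Phi_d$ by at most $\eta$ changes its value by at most $2\E\max_{k\leq2\eta n}\|S_k\|$. By~\eqref{eq:HJ}, the convergence is uniform and $\Phi$ is continuous.

Put $Y_i=X_i-X_i'$ and $K=2\Phi(1,0)+1$. The sum $\sum_i\eps_iY_i$ has the law of $S_n-S_n'$, so its norm is at most $K$ with probability tending to one. Suppose that $\P\{\hs(Y)>y\}\geq y$ along a subsequence, for some $y>0$. Condition on $Y$ and choose a functional $x^*$ attaining $\hs(Y)$. On the event $\{\hs(Y)>y\}$, the Berry--Esseen theorem applies to $\sum_i\eps_ix^*(Y_i)$ with error at most $C\max_i\|Y_i\|/y$. With $\gamma$ standard normal, we obtain along the subsequence
\[
\liminf\P\Big\{\Big\|\sum_i\eps_iY_i\Big\|>K\Big\}\geq y\,\P\{y\gamma>K\}>0,
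\]
a contradiction. Hence $\hs(Y)\pto0$. Since $\E\hs(Y)^2\leq\E\|S_n-S_n'\|^2$ is bounded, $\E\hs(Y)\to0$. Finally, Jensen's inequality gives $\sigma\leq\E\hs(Y)+\sqrt n\|\E X_1\|\leq\E\hs(Y)+b/\sqrt n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lim}]
By Lemma~\ref{le:reg} we may work with the truncated summands. Then $b\to\Phi(1,0)>0$ and $\sigma\to0$, so $D_d\to\infty$.

Take $[\alpha,\beta]=[-1,1]$ and $F=\{\1_A-\1_B:A,B\in\A_d\}$. For $f=\1_A-\1_B$ we have $M(f)=\Phi_d(|A\setminus B|/n,|B\setminus A|/n)$. Inequality~\eqref{eq:5b}, applied to $\lfloor\eta n\rfloor$ summands, gives $|M^\pm_\eta(f)-M(f)|\leq10\,\Phi_d(\eta,0)$. For fixed $\eta$, Theorem~\ref{th:main} applies when $d$ is large. The expectation of the maximum in~\eqref{eq:unif} is then at most
\[
\eta b+10\,\Phi_d(\eta,0)+\sup|\Phi_d-\Phi|.
\]
Letting $d\to\infty$ and then $\eta\downarrow0$ proves (1).

This bound is uniform over all families with $(1+2w(\A_d))^2\leq c\eta^{82}D_d$, so in (2) it may be applied conditionally on the marks. By uniform continuity of $\Phi$,
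\[
\sup_{A,B\in\M}\Big|\,\Big\|\sum_iX_i\big(\1_A(U_i)-\1_B(U_i)\big)\Big\|-\rho_\Phi(A,B)\Big|\pto0.
\]
In particular, $\rho_\Phi$ is a pseudometric. It is totally bounded because $\Phi$ is continuous and vanishes at the origin. The displayed supremum is the distortion of the natural correspondence between $\M$ and $\mathbb M_d(\M)$. It bounds twice the Gromov--Hausdorff distance, which is unchanged by passing to the quotient and its completion. This proves (2).

Both classes in (3) are VC classes, and so they are totally bounded. Their traces have bounded width by Proposition~\ref{pr:width}, which is proved below. Uniform convergence of $\mu_n(A\setminus B)$ is elementary for the grid. For i.i.d.\ marks it is the Glivenko--Cantelli theorem for the VC class $\{A\setminus B:A,B\in\M\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Write $w=w(\A_d)$ and note that $w\leq\sqrt n$. Take a nearly optimal multiplier $\xi$ in the definition of $w$, and replace it by $(\xi-\xi')/\sqrt2$, with $\xi'$ an independent copy. This gives symmetric i.i.d.\ $\xi_i$ with $\E\xi_i^2\leq1$ and $\E\max_{A\in\A_d}|\sum_{i\in A}\xi_i|\geq w\sqrt n/2$. Let $v_i$ be independent uniformly chosen signed basis vectors of $\R^{n^3}$, independent of the $\xi_i$. In the Euclidean space $\R^{n^3+1}$ put
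\[
X_i=(n^{-1/2}v_i,\zeta_i),\qquad\zeta_i=\frac{6\xi_i}{w\sqrt n}.
\]
The $v_i$ are orthogonal with probability at least $1-1/n$, and $\E\sum_i\zeta_i^2\leq36/w^2\to0$. Hence (L) holds with $\Phi(s,t)=\sqrt{s+t}$. Truncation does not increase $\hs$, so the truncated summands have $\sigma\leq n^{-1/2}+n^{-1}+6/w\leq8/w$. They also have $b\to1$ by Lemma~\ref{le:reg}, which gives the bound on $D_d$.

The variable $\max_{A\in\A_d}|\sum_{i\in A}\zeta_i|$ has mean at least $3$. Its variance is at most $36/w^2$ by the Efron--Stein inequality. For any one set $A\in\A_d$ chosen in advance, $\sum_{i\in A}\zeta_i\pto0$. So the last coordinate alone makes the diameter exceed $2$ with probability tending to one. Every Wiener spiral has diameter at most $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:width}]
Under every probability measure, a family of VC dimension $V$ has $L_2$-covering numbers at most $(C/\epsilon)^{C(V+1)}$, see \cite[Theorem~2.6.4]{VW}. Symmetrise, condition on $(\xi_i)$, and apply Dudley's entropy bound for the measure with weights proportional to $\xi_i^2$. This gives $\E\max_A|\sum_{i\in A}\xi_i|\leq C\sqrt{V+1}\,\E|\xi|_2$, which proves the first claim.

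Let $\A$ be the family of lower sets, and identify $[k]^m$ with $[n]$. Some level set of the sum of the coordinates has at least $k^{m-1}/m$ points. Any subset of it, together with all lower levels, is a lower set. Taking $\xi_i=\eps_i$ therefore gives $w(\A)\geq k^{m/2-1}/(2m)$.

For the upper bound, permute the multipliers at random and apply Lemma~\ref{le:coup} to the vectors $\1_A-|A|/n$. With $J_i$ i.i.d.\ uniform on $[n]$ and independent of the $\xi_i$,
\[
\E\max_{A\in\A}\Big|\sum_{i\in A}\xi_i\Big|\leq2\,\E\max_{A\in\A}\Big|\sum_{i=1}^n\xi_i\1_A(J_i)\Big|+3\sqrt n.
\]
Let $N_{[\,]}(\epsilon)$ be the bracketing number of $\A$ in $L_2$ of the uniform law on $[n]$. An $\epsilon$-bracket for $\1_A$ yields an $\epsilon\|\xi_1\|_{L_2}$-bracket for $\xi_1\1_A(J_1)$. The bracketing maximal inequality \cite[Theorem~2.14.2]{VW} now gives
\begin{equation}\label{eq:br}
w(\A)\leq C\int_0^1\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon.
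\end{equation}
For $l\leq k$, divide $[k]^m$ into a grid of $l^m$ boxes with sides at most $2k/l$. Bracket a lower set between the union of the boxes it contains and the union of the boxes it meets. These unions differ in at most one box on each diagonal, and so in at most $ml^{m-1}$ boxes. Each union corresponds to a lower set in $[l]^m$. Slicing into planes shows that there are at most $4^{l^{m-1}}$ such sets. Hence $\log N_{[\,]}(\epsilon)\leq C_m\min(\epsilon^{-2},k)^{m-1}$, with $C_m$ depending only on $m$. For $m\geq3$ the integral in~\eqref{eq:br} is therefore $O(k^{m/2-1})$.
\end{proof}

\end{document}
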